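# The Cost of Real Weights: A Sharp Factor of Two for Complex-valued Locally Purified Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Locally purified states are tractable generative models which contain hidden Markov models and Born machines, and whose memory is measured by a bond dimension. A complex-valued model of bond dimension $r$ can be rewritten with real weights at bond dimension $2r$. However, it has not been known whether this doubling is necessary. Even for two variables, where the question is that of real versus complex positive semidefinite (psd) rank, known examples force only the ratio $3/2$. We determine the worst case exactly: for every $r\ge2$, the real bond dimension required is $2r-1$ for two or three variables, and $2r$ for four or more. The value $2r-1$ is attained almost surely by a random matrix of polynomial size. The separation also survives approximation. Some complex Born machines on polynomially many variables are at total variation distance at least $0.99$ from every real model of bond dimension below $2r$.

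## I. Introduction

Complex weights are a common design choice in tractable generative models, including tensor networks [1] and squared probabilistic circuits [2], [3]. For a model which squares a single amplitude, they can reduce the size by an unbounded factor [1]. That gap disappears once the real model may add squares, since a squared modulus is a sum of two real squares [1], [2]. This leaves the question of what complex weights are worth against real models which may add as many squares as they wish.

A natural setting for this question is the *locally purified state* (LPS), proposed for probabilistic modeling in [1]. Its time-invariant form corresponds to the hidden quantum Markov model [4], and its two-variable form is the psd factorization of a nonnegative matrix [5].

The problem is as follows. A *table* is a function $T:X_1\times\dots\times X_N\to[0,\infty)$, such as a probability mass function. An *amplitude* of $T$ over $\mathbb F\in\{\mathbb R,\mathbb C\}$ is an $\mathbb F$-valued tensor $\psi$ such that

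$$T(x_1,\dots,x_N)=\sum_{\beta_1,\dots,\beta_N}|\psi(x_1\beta_1,\dots,x_N\beta_N)|^2. \tag{1}$$

The *purification indices* $\beta_j$ range over finite sets of any size. If these sets are singletons, the model is a *Born machine*. The $j$th *unfolding* of $\psi$ is the matrix with rows indexed by the first $j$ sites and columns by the others. Its rank is the dimension of *bond* $j$. The bond dimensions are at most $n_1,\dots,n_{N-1}$ if and only if

$$\psi=K_N(x_N,\beta_N)\cdots K_1(x_1,\beta_1), \tag{2}$$

with $K_j(x_j,\beta_j)\in\mathbb F^{n_j\times n_{j-1}}$ and $n_0=n_N=1$ [6]. The *purification rank* $d_{\mathbb F}(T)$ is the least possible value of $\max_j n_j$. For $N=2$ it is the psd rank over $\mathbb F$ [1]. We wish to find

$$D(r,N)\triangleq\max\{d_{\mathbb R}(T):\ d_{\mathbb C}(T)\le r\},$$

where $T$ ranges over tables on $N$ finite alphabets.

The bound $D(r,N)\le2r$ is standard [1], [5], and mirrors the real simulation of quantum systems in [7]. In the other direction, strict advantages of complex weights are exhibited in [1], [5] and, for a communication task, in [8]. Lee, Wei and de Wolf [9] gave matrices whose real and complex psd ranks have asymptotic ratio $\sqrt2$. The $4\times4$ matrix with zero diagonal and ones elsewhere has complex psd rank 2 and real psd rank 3, and direct sums preserve this ratio [5]. To our knowledge, no ratio above $3/2$ has been established, for any $N$.

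We close this gap by proving that, for all $r\ge2$,

$$D(r,N)=\begin{cases}2r-1,&N=2,3,\\ 2r,&N\ge4.\end{cases} \tag{3}$$

The proof for matrices builds on two known tools: the use of zeros to shrink a psd factorization unless its factors have rank one [10], and the use of independent square roots to bound the rank of an entrywise square root [5]. We apply them to a family of tables which reproduces itself after each reduction, so that every complex dimension removes two real ones. The last dimension in (3) comes from a different argument, which shows that a three-dimensional real memory cannot follow two successive rotations of a qubit.

Section II derives the upper bounds in (3), and Section III the lower bounds. Approximation is treated in Section IV. Section V interprets the results for typical complex-valued models and for semidefinite programs, and Section VI concludes.

## II. Real emulation of a complex model

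Let $\psi$ be a complex amplitude of the form (2) with $n_1=\dots=n_{N-1}=r$. Multiplying any $K_j(x_j,\beta_j)$ by a complex number of modulus one leaves (1) unchanged. We may therefore assume that every boundary vector $K_1(x_1,\beta_1)$ and $K_N(x_N,\beta_N)$ has a real first entry.

Append to $\beta_2$ a binary index which selects $\Re\psi$ or $\Im\psi$. This gives a real amplitude of the same table. At bond $j$, write

$$\psi=\sum_{s=1}^r\varphi_s\,\chi_s,$$

where $\varphi_s$ and $\chi_s$ are the entries of $K_j\cdots K_1$ and $K_N\cdots K_{j+1}$. For $j=1$, every column of the new unfolding is a real combination of the $2r$ functions $\Re\varphi_s,\Im\varphi_s$. For $j\ge2$, every row is a real combination of $\Re\chi_s,\Im\chi_s$. Moreover, $\Im\varphi_1=0$ at the first bond and $\Im\chi_1=0$ at the last. The real bond dimensions are thus at most

$$(2r-1,\ 2r,\ \dots,\ 2r,\ 2r-1). \tag{4}$$

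For $N\le3$ every bond is first or last, so (4) proves both upper bounds in (3).

*Remark 1:* The saving in (4) comes from fixing an unobservable phase, which can be done once from each end of the chain. Theorem 2 shows that no construction can, in general, save a dimension at a third bond.

## III. Analysis of the real bond dimension

We allow infinite alphabets in intermediate steps. The form (2) remains valid for them, because fixing $(x_j,\beta_j)$ maps the row space of unfolding $j-1$ linearly into that of unfolding $j$.

For a real amplitude (2), define the *site maps*

$$\Phi_{j,x_j}(A)=\sum_{\beta}K_j(x_j,\beta)\,A\,K_j(x_j,\beta)^T.$$

At bond $j$, the *state* $A(x)$ of a prefix $x=(x_1,\dots,x_j)$ is obtained by applying its site maps to the scalar 1. The *effect* $B(y)$ of a suffix $y$ is obtained in the same way from the adjoint maps, starting at site $N$. Both are psd matrices of size $n_j$, and

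$$T(x,y)=\operatorname{tr}\big(A(x)B(y)\big).$$

Restricting alphabets, merging adjacent sites, or moving symbols into purification indices does not increase the dimension of any remaining bond.

*Lemma 1:*

(a) Fix a bond $j$ and a prefix $x$. The columns of unfolding $j$ whose suffix $y$ satisfies $T(x,y)=0$ span a space of dimension at most $n_j-\operatorname{rank}A(x)$. The same holds with prefixes and suffixes exchanged.

(b) On fixed finite alphabets, the set of tables with $d_{\mathbb R}\le n$ is closed.

(c) If $d_{\mathbb R}(T)>n$, then some restriction of $T$ to finite alphabets has $d_{\mathbb R}>n$.

*Proof:* A column depends linearly on the vector $(K_N\cdots K_{j+1})^T$, which lies in the range of $B(y)$. If $\operatorname{tr}(A(x)B(y))=0$, this range lies in the kernel of $A(x)$. This gives (a).

A site map is determined by the psd matrix $\sum_\beta\operatorname{vec}(K)\operatorname{vec}(K)^T$, whose size is at most $n^2$ when all bonds have dimension at most $n$. We may therefore take $\beta_j\in\{1,\dots,n^2\}$. The entries of $\psi$ are bounded by $\sqrt{T(x)}$. The constraints on them, namely (1) and the vanishing of all minors of order $n+1$ of the unfoldings, are closed, and each involves finitely many entries. Convergent subsequences now give (b), and Tychonoff's theorem gives (c). ∎

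*Lemma 2:* Let $s\ge2$, and let $O$ be a nonempty open subset of the unit sphere of $\mathbb C^s$. Suppose that real psd matrices of size $n$ satisfy $\operatorname{tr}(A(u)B(v))=|v^Hu|^2$ for all $u,v\in O$. Then one of these matrices has rank at least two.

*Proof:* Otherwise $A(u)=f(u)f(u)^T$ and $B(v)=g(v)g(v)^T$, so $f(u)^Tg(v)=\pm|v^Hu|$. In the open cone over $O$, choose vectors $u_1,\dots,u_{n+1},v_1,\dots,v_{n+1}$ whose real coordinates are algebraically independent over $\mathbb Q$. After scaling rows and columns, we obtain a singular matrix with entries $\pm\sqrt{q_{ij}}$, where $q_{ij}=|v_j^Hu_i|^2$.

As a polynomial in the real coordinates, $v_j^Hu_i$ is a complex quadratic form of rank $2s\ge4$. It is therefore irreducible, and it is not proportional to its conjugate. Hence the $q_{ij}$ are irreducible over $\mathbb Q$, and they are pairwise nonproportional. No product of a nonempty subset of them is a square in the field generated by the coordinates.

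By the theory of multiquadratic extensions, the products of distinct subsets of the $\sqrt{q_{ij}}$ are then linearly independent over that field. The terms of the determinant are such products, so the determinant is nonzero, a contradiction. ∎

*Theorem 1:* Let $r\ge2$ and $m\ge5r^4$. Draw $m$ independent Haar-random orthonormal bases of $\mathbb C^r$, and list their vectors as $u_1,\dots,u_{mr}$. Almost surely, the matrix $M_{ij}=|u_j^Hu_i|^2$ has complex psd rank $r$ and real psd rank $2r-1$.

*Proof:* We first treat open sets of bases, and then pass to finite samples.

*Step 1): Open sets.* Let $\Omega\subset U(s)$ be nonempty and open, and let $S$ be the set of all columns of its members. We claim that every real psd factorization of $(|v^Hu|^2)_{u,v\in S}$ has size $n\ge2s-1$.

This is clear for $s=1$. For $s\ge2$, the last columns of members of $\Omega$ form an open subset of the sphere. By Lemma 2, one of them, say $w$, has a state or an effect of rank at least two.

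The orthonormal bases of $w^\perp$ which $w$ completes to a member of $\Omega$ form a nonempty open subset of a copy of $U(s-1)$. All their vectors are orthogonal to $w$. By Lemma 1(a), the table restricted to these vectors has a factorization of size at most $n-2$. Induction gives $n-2\ge2s-3$, as claimed.

*Step 2): Finite samples.* Let $W$ be the real vector space of pairs $(H,A)$, with $H$ Hermitian of size $r$ and $A$ real symmetric of size $2r-2$. Then $\dim W\le3r^2$. Call two subspaces $\mathcal A,\mathcal B\subset W$ *compatible* if

$$\operatorname{tr}(HH')=\operatorname{tr}(AB)\quad\text{for all }(H,A)\in\mathcal A,\ (H',B)\in\mathcal B. \tag{5}$$

Let $\Omega(\mathcal A,\mathcal B)\subset U(r)$ consist of the bases in which every vector $u$ admits psd matrices $A,B$ with $(uu^H,A)\in\mathcal A$ and $(uu^H,B)\in\mathcal B$. These sets form a semialgebraic family. (We use the standard projection, dimension and generic continuity properties of semialgebraic sets and maps [11].) For a compatible pair, Step 1 shows that $\Omega(\mathcal A,\mathcal B)$ has empty interior, and hence dimension at most $r^2-1$.

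Suppose that $M$ has a real factorization $M_{ij}=\operatorname{tr}(A_iB_j)$ of size $2r-2$. By bilinearity, the spans of the pairs $(u_iu_i^H,A_i)$ and of the pairs $(u_ju_j^H,B_j)$ are compatible. All $m$ bases lie in the corresponding set $\Omega(\mathcal A,\mathcal B)$.

Pairs of subspaces of $W$ form a set of dimension at most $(\dim W)^2/2$. The $m$-tuples of bases which admit such a factorization therefore lie in a semialgebraic set of dimension at most

$$\tfrac92r^4+m(r^2-1)<mr^2=\dim U(r)^m.$$

This set has Haar measure zero, so $d_{\mathbb R}(M)\ge2r-1$ almost surely. Since $d_{\mathbb C}(M)\le r$, the bound (4) forces equality in both. ∎

Adding a site with a one-letter alphabet extends this lower bound to $N=3$. For longer chains, consider the four-site table

$$T_r(u,U,V,v)\triangleq|v^HVUu|^2, \tag{6}$$

where $u,v$ are unit vectors in $\mathbb C^r$ and $U,V\in U(r)$. It is a complex Born machine of bond dimension $r$.

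*Theorem 2:* For every $r\ge2$, the table $T_r$ has real purification rank $2r$, and so does one of its finite restrictions.

*Proof:* By (4) and Lemma 1(c), it suffices to exclude a real amplitude of $T_r$ whose three bonds all have dimension at most $2r-1$. We use induction on $r$.

*Case 1): $r=2$.* Pad the three bonds to dimension 3. In the Bloch parametrization, the rank-one orthogonal projectors on $\mathbb C^2$ are $P_c$ with $c\in S^2$, and $\operatorname{tr}(P_cP_b)=(1+c^Tb)/2$. A unitary acts as $P_c\mapsto P_{Rc}$, and every $R\in SO(3)$ occurs.

At a given bond, each prefix has both a projector $P_c$ in the complex model (6) and a state $A$ in the real model. Let $\mathcal A$ be the linear span of these pairs $(P_c,A)$, and define $\mathcal B$ likewise from the suffixes. These spans satisfy the identity (5).

Call any psd matrix $A$ with $(P_c,A)\in\mathcal A$ a *state for $c$*, and define *effects for $b$* in the same way. Every point of $S^2$ has both, and they satisfy

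$$\operatorname{tr}(AB)=(1+c^Tb)/2. \tag{7}$$

In particular, they are nonzero. By linearity, the site map of a unitary with rotation $R$ takes states for $c$ to states for $Rc$ at the next bond.

Call $c$ *state-pure* if all states for $c$ have rank one, and define *effect-pure* likewise. The states for $c$ form a convex set. If $c$ is state-pure they are therefore proportional, and by (7) they all equal a single matrix $f(c)f(c)^T$. The line $[f(c)]\in\mathbb{RP}^2$ determines $c$, as is seen by pairing with an effect for $-c$.

If $c$ has a state of rank at least two, then (7) confines every effect for $-c$ to its kernel, so $-c$ is effect-pure. The sets of state-pure and effect-pure points are semialgebraic, so at each bond one of them has nonempty interior. Two of the three bonds are of the same kind. Since (6) is symmetric under reversal of the chain, we may assume that bonds $j<j'$ both have an open set of state-pure points.

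After shrinking these open sets, we may choose the corresponding vectors $f$ and $f'$ continuously. Let $R_0$ rotate a point of the first set to a point $c_0$ of the second, and put $g(c)=f(R_0^{-1}c)$. Fix a small disc $\Delta$ around $c_0$. For each rotation $Q$ near the identity, choose unitaries between the two bonds with total rotation $QR_0$. Composing their site maps gives matrices $K_\beta$, depending on $Q$, with

$$\sum_\beta K_\beta\,g(c)g(c)^TK_\beta^T=f'(Qc)f'(Qc)^T,\qquad c\in\Delta. \tag{8}$$

Thus each $K_\beta g(c)$ is a multiple of $f'(Qc)$. The maps $c\mapsto[g(c)]$ and $c\mapsto[f'(Qc)]$ are continuous and injective, hence open by invariance of domain. The range of a nonzero $K_\beta$ therefore contains an open set of lines, so $K_\beta$ is invertible. For two nonzero terms, $K_\beta^{-1}K_\gamma$ has an open set of eigenvectors, so it is scalar.

Consequently, (8) reduces to $K_Qg(c)=\pm f'(Qc)$ for a single invertible matrix $K_Q$. The sign is constant on $\Delta$, and we absorb it into $K_Q$. With $\pi(Q)=K_QK_I^{-1}$, we obtain

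$$f'(Qc)=\pi(Q)f'(c). \tag{9}$$

The values of $f'$ on any open set span $\mathbb R^3$. Hence (9) shows that $\pi$ is continuous, and that $\pi(QQ')=\pi(Q)\pi(Q')$ near the identity. Such a local homomorphism comes from a representation of $\mathfrak{so}(3)$, which here is nontrivial because $f'$ is injective. The only nontrivial real representation of $\mathfrak{so}(3)$ in dimension three is the standard one. Thus $\pi(Q)=LQL^{-1}$ near the identity, for some invertible $L$.

By (9), $L^{-1}f'(c_0)$ is fixed by small rotations about $c_0$, so it equals $\lambda c_0$ for some scalar $\lambda$. It follows that $f'(c)=\lambda Lc$ near $c_0$. For an effect $B$ for any $b$, (7) becomes

$$\lambda^2c^TL^TBLc=(1+c^Tb)/2.$$

By analyticity this holds on all of $S^2$. The left side is even in $c$, while the right side is 1 at $c=b$ and 0 at $c=-b$. This is a contradiction.

*Case 2): $r\ge3$.* At the three bonds, associate with a prefix the vector $u$, $Uu$ or $VUu$, and with a suffix the vector $U^HV^Hv$, $V^Hv$ or $v$, respectively. At each bond, $T_r$ is the squared modulus of the inner product of the two vectors, and every unit vector occurs on both sides. By Lemma 2, some prefix or suffix at bond $j$ has a state or effect of rank at least two. Let $w_j$ be its vector.

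Restrict the alphabets by

$$u\perp w_1,\qquad Uw_1=w_2,\qquad Vw_2=w_3,\qquad v\perp w_3.$$

All remaining prefix and suffix vectors at bond $j$ are orthogonal to $w_j$. By Lemma 1(a), all three bonds of the restricted amplitude have dimension at most $2r-3$. In orthonormal bases of the spaces $w_j^\perp$, the restricted table is $T_{r-1}$. This contradicts the induction hypothesis. ∎

Padding with one-letter sites covers $N>4$, which completes the proof of (3).

*Remark 2:* Theorem 2 and Lemma 1(b) give a finite set $X_r$ of unit vectors, a finite set $\Gamma_r\subset U(r)$ containing $I$, and a margin $\delta_r>0$ with the following property. Every table on $X_r\times\Gamma_r\times\Gamma_r\times X_r$ which is entrywise within $\delta_r$ of $T_r$ has $d_{\mathbb R}\ge2r$. Compactness gives no explicit bounds on these objects. The next section uses them only for $r=2,3$, where they are absolute constants.

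## IV. Persistence of the advantage under approximation

A learned model need not match its target exactly, so we next allow an error. We write $\|\cdot\|_1$ for the sum of absolute values, which for a difference of distributions is twice the total variation distance, and $\|\cdot\|_F$ for the Frobenius norm.

*Lemma 3:* Let $H=(H_{ab})_{a,b=1}^m$ be a real block matrix of rank at most $n$, with $\sum_{a\ne b}\|H_{ab}\|_F^2\le\eta$. Then there are matrices $\hat H_a$ such that $\|\hat H_a\|_F\le\|H_{aa}\|_F$ and

$$\sum_a\operatorname{rank}\hat H_a\le n,\qquad\sum_a\|H_{aa}-\hat H_a\|_F^2\le\eta.$$

*Proof:* The block diagonal part of $H$ is within $\sqrt\eta$ of the matrix $H$, which has rank at most $n$. By the Eckart–Young theorem, keeping its $n$ largest singular values gives an error of at most $\sqrt\eta$. This truncation can be performed block by block. ∎

*Theorem 3:* For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $r$. Some distribution $P$ of two variables, each taking $O_\varepsilon(r)$ values, has $d_{\mathbb C}(P)\le r$, while every distribution $Q$ with $\|P-Q\|_1\le\delta$ has $d_{\mathbb R}(Q)\ge(2-\varepsilon)r$.

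*Proof:* Fix an integer $s\ge\max(2,3/\varepsilon)$. Let $M$ be a matrix from Theorem 1 in dimension $s$, normalized to have sum one. By Lemma 1(b), its $\ell_1$ distance $\gamma$ from the tables with $d_{\mathbb R}\le2s-2$ is positive. Put $m=\lfloor r/s\rfloor$, and let $mP$ be the direct sum of $m$ copies of $M$.

Let $H$ be a real amplitude of $mQ$ of least rank, and let $\delta\le1$. Lemma 3 applies with $\eta=m\delta$. Let $\hat M_a$ be the table of the amplitude $\hat H_a$. By the Cauchy–Schwarz inequality,

$$\sum_a\|\hat M_a-M\|_1\le m\delta+2\sum_a\|H_{aa}-\hat H_a\|_F\|H_{aa}\|_F\le3m\sqrt\delta.$$

Thus all but $3m\sqrt\delta/\gamma$ of the matrices $\hat H_a$ have rank at least $2s-1$, and

$$d_{\mathbb R}(Q)\ge(1-3\sqrt\delta/\gamma)(2s-1)\lfloor r/s\rfloor.$$

For small $\delta$ and large $r$, this is at least $(2-\varepsilon)r$. ∎

For sequences, the full value $2r$ is needed even at errors close to one.

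*Theorem 4:* There is an absolute constant $c>0$ with the following property. For every $r\ge2$ there is a distribution $P$ of $r+2$ variables, each taking $O(r)$ values, such that for every $k\ge1$:

(i) $P^{\otimes k}$ is a complex Born machine of bond dimension at most $r$;

(ii) every distribution $Q$ with $d_{\mathbb R}(Q)\le2r-1$ satisfies

$$\sum_x\sqrt{P^{\otimes k}(x)Q(x)}\le\exp(-ck/r^{12}). \tag{10}$$

*Proof:* *Step 1): Construction.* Write $\mathbb C^r=\bigoplus_{a=1}^m\mathbb C^{r_a}$ with $r_a\in\{2,3\}$, and call $a$ the *label* of a summand. Let $X$ be the union of copies of the sets $X_{r_a}$ from Remark 2, one in each summand. Let $\Gamma$ consist of the block diagonal unitaries which act by one member of $\Gamma_2$ on all two-dimensional summands and by one member of $\Gamma_3$ on all three-dimensional summands. Then $|X|=O(r)$ and $|\Gamma|=O(1)$.

Put $N=r+2$. For $x=(u,G_2,\dots,G_{N-1},v)$ with $u,v\in X$ and gates $G_j\in\Gamma$, let $h(x)$ count the gates different from $I$. Define

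$$T(x)=|v^HG_{N-1}\cdots G_2u|^2,\qquad P(x)=Z^{-1}N^{-h(x)}T(x).$$

The normalizing constant satisfies $0<Z\le|X|^2(1+|\Gamma|/N)^N=O(r^2)$. The weight $N^{-h(x)}$ factorizes over sites, and independent copies are joined by bonds of dimension one. This proves (i).

*Step 2): One copy.* Let $d_{\mathbb R}(Q)\le2r-1$. The table $T'(x)=ZN^{h(x)}Q(x)$ also has a real amplitude $\psi$ with bond dimensions at most $2r-1$, and

$$\sum_{h(x)\le4}|T'(x)-T(x)|\le\eta\triangleq ZN^4\|P-Q\|_1. \tag{11}$$

At bond $j$, take the submatrix of the unfolding in which the prefix and the suffix each have at most two gates different from $I$. Partition it by the labels of $u$ and $v$. Since $T$ vanishes when the labels differ, (11) bounds the total squared norm of the off-diagonal blocks by $\eta$.

As $2r-1<\sum_a2r_a$, Lemma 3 gives a label $a$ whose diagonal block is within $\sqrt\eta$ of a matrix of rank at most $2r_a-1$. There are $r+1\ge2m+1$ bonds, so some label $a$ is obtained at three bonds $j_1<j_2<j_3$.

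Restrict $u$ and $v$ to this label. Set all gates to $I$, except those at sites $j_2$ and $j_3$, which we let range over one preimage in $\Gamma$ of each member of $\Gamma_{r_a}$. Merge the sites into the four groups separated by the three bonds. The table $T$ becomes the finite restriction of $T_{r_a}$ in Remark 2. Each unfolding of the restricted amplitude is a submatrix of one of the three diagonal blocks, so it is within $\sqrt\eta$ of rank at most $2r_a-1$.

We now use the tensor-train approximation theorem [6, Thm. 2.2]. It states that, if each unfolding $j$ of a real tensor is within Frobenius distance $\epsilon_j$ of rank $n_j$, then the tensor is within $(\sum_j\epsilon_j^2)^{1/2}$ of one whose unfoldings have ranks at most $n_j$.

This gives an amplitude within $\sqrt{3\eta}$ of the restricted $\psi$, with bond dimensions at most $2r_a-1$. By (11), its table $\hat T$ satisfies $|\hat T^{1/2}-T^{1/2}|\le3\sqrt\eta$ entrywise. Since $T\le1$, Remark 2 forces

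$$6\sqrt\eta+9\eta\ge\min(\delta_2,\delta_3).$$

Hence $\eta$ is bounded below by an absolute constant, and

$$\|P-Q\|_1\ge c'r^{-6} \tag{12}$$

for an absolute constant $c'>0$.

*Step 3): Many copies.* Now let $Q$ be a distribution on $k$ groups of $N$ variables, with $d_{\mathbb R}(Q)\le2r-1$. Condition on values of the first $i-1$ groups which have positive probability, and marginalize the groups after the $i$th. The resulting law $Q_i$ of group $i$ has $d_{\mathbb R}(Q_i)\le2r-1$. Indeed, conditioning is a restriction followed by a rescaling, and all indices summed outside the group can be moved into its first and last purification indices.

Thus (12) applies to $Q_i$. The standard inequality

$$\sum\sqrt{PQ_i}\le\big(1-\tfrac14\|P-Q_i\|_1^2\big)^{1/2}$$

bounds its left side by $\exp(-c/r^{12})$, with $c=c'^2/8$, for every conditioning. Summing out the groups from last to first gives (10). ∎

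*Remark 3:* By (10), the total variation distance between $P^{\otimes k}$ and $Q$ is at least $1-\exp(-ck/r^{12})$. It exceeds $0.99$ at a sequence length of $O(r^{13})$. By Jensen's inequality, the Kullback–Leibler divergence is at least $2ck/r^{12}$. The excess log-loss of a real LPS with bond dimension below $2r$ therefore grows linearly with the length, however the model is trained. The exponents have not been optimized.

## V. Interpretation for complex-valued models

The doubling is not confined to specially designed distributions. It already occurs for time-invariant Born machines with binary symbols and typical unitary weights.

*Corollary 1:* Let $r\ge2$, and let $U_0,U_1\in U(r)$ generate a dense subgroup of $PU(r)$, as almost every pair does [12]. Then there is $\ell$ such that, for all $N\ge4\ell$, the distribution

$$p_N(x)\propto|e_1^HU_{x_N}\cdots U_{x_1}e_1|^2,\qquad x\in\{0,1\}^N,$$

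has real purification rank $2r$. In every real amplitude of $p_N$, all but at most $4\ell$ bonds have dimension at least $2r$.

*Proof:* By the Kawada–Itô theorem [13], the convolution powers of a probability measure on a compact group converge to Haar measure, unless its support lies in a proper closed subgroup or in a coset of a proper closed normal subgroup. Since $PU(r)$ is simple, this applies to the uniform measure on $\{U_0,U_1\}$. Thus the words of each sufficiently large length form an arbitrarily fine net of $PU(r)$.

Choose $\ell$ large, and take three bonds which cut the chain into pieces of length at least $\ell$. Merge each piece into one site. Some restriction of the unnormalized table is then within $\delta_r$ of the finite table in Remark 2, so one of the three bonds has dimension at least $2r$. Among the bonds at distance at least $\ell$ from both ends, at most $2\ell$ can therefore have smaller dimension. Fewer than $2\ell$ other bonds remain. The upper bound is (4). ∎

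Theorem 1 also settles the cost of passing a complex psd constraint to a real semidefinite solver.

*Corollary 2:* For $r\ge2$, the cone of $r\times r$ Hermitian psd matrices is a linear image of an affine section of the cone of $n\times n$ real psd matrices if and only if $n\ge2r-1$.

*Proof:* By the factorization theorem for semidefinite lifts [14], such a representation gives a real psd factorization of size $n$ of the slack operator of the trace-one section. Up to scaling, this operator is $|v^Hu|^2$, so Theorem 1 gives $n\ge2r-1$.

Conversely, let the complex $r\times(2r-1)$ matrix $J$ identify $\mathbb R^{2r-1}$ with $\mathbb R\times\mathbb C^{r-1}$. The map $A\mapsto JAJ^H$ preserves positive semidefiniteness. Its image contains every $uu^H$, because the first entry of $u$ can be made real, and hence is the whole cone. ∎

*Remark 4:* A complex $r\times r$ weight matrix has as many real parameters as a real matrix of size $\sqrt2\,r$. A ratio of $\sqrt2$ would therefore mean no saving in parameters. The ratio 2 shows that a real LPS can require weight matrices with $4r^2$ entries where the complex model stores $2r^2$ real numbers, and that extra purification indices cannot reduce this size.

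## VI. Conclusion

We have determined the worst-case cost of replacing complex weights by real ones in a locally purified state, for every bond dimension and every number of variables. The real bond dimension is $2r-1$ for two or three variables, which also gives the exact extremal relation between real and complex psd rank, and it is $2r$ from four variables on. The doubling has been shown to occur for almost every long binary Born machine with time-invariant unitary weights, and to persist, for suitable machines of polynomial length, at total variation error close to one. The least size of a matrix attaining $2r-1$, and the best dependence on $r$ in (10), remain open.
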